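\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Boundary memory at a critical length]{Boundary memory accelerates the decay of small Korteweg-de Vries waves at the critical length $2\pi$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On an interval of length $2\pi$, small solutions of the uncontrolled Korteweg-de Vries equation decay, in general, no faster than $t^{-1/2}$. We prove that a linear boundary control of memory type does better. If its kernel is $\theta(1+s)^{-1-\theta}$ with $0<\theta<1/2$, every solution with small initial state and small history has the form $-\mathfrak m\,t^{\theta-1}\sin x+O(1/t)$, and $\mathfrak m>0$ for initial states outside a Lipschitz hypersurface. Within this family, a more slowly fading memory thus gives a faster decay. The constant in the remainder depends on the solution. With a time-dependent kernel, we obtain the bound $C/t$ uniformly for small data, at the length $2\pi$ and at every critical length satisfying an explicit nondegeneracy condition. No control that keeps the solution below a fixed multiple of its initial norm has a better uniform rate.
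\end{abstract}

{\it AMS Classification.} 35B40, 35Q53, 45D05, 93D15.

\section{Introduction}

A long wave in a bounded channel loses energy through the ends, at a rate that depends on the length $L$ of the channel. For the Korteweg-de Vries (KdV) equation, Rosier \cite{Ro} discovered that the linearized problem has a finite-dimensional space $\M\ne\{0\}$ of waves which can be neither observed nor controlled exactly when $L$ belongs to the critical set
\[
\mathcal N=\Big\{2\pi\sqrt{(j^2+jl+l^2)/3};\ j,l\in\mathbb N^*\Big\}.
\]
If $L\notin\mathcal N$, small solutions decay exponentially \cite{PVZ}; see \cite{NX} for the rate near $\mathcal N$. For $L=2\pi$, Chu, Coron and Shang \cite{CCS} reduced the uncontrolled dynamics to $p'=-p^3/18+O(p^4)$ on a center manifold, so that the rate is exactly $t^{-1/2}$. Further critical lengths are treated in \cite{TCSC} and by Nguyen \cite{Ng}, who proved the bound $t^{-1/2}$ when $\dim\M=1$, and when $\dim\M$ is even under an additional condition. Coron, Rivas and Xiang \cite{CRX} obtained exponential decay by a nonlinear time-periodic feedback of the full state when $\dim\M$ is even, which excludes $2\pi$.

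Chentouf, Guesmia, Sep\'ulveda Cort\'es and V\'ejar Asem \cite{CGSV} asked how a boundary control of memory type affects the solutions. They showed that a small memory preserves stability and gave decay estimates inherited from the kernel. Without viscosity, their assumptions require $L<\sqrt3\,\pi$, below all critical lengths. The results on boundary delay in \cite{BCV} also exclude $\mathcal N$. This leaves open whether memory can be of use where the free decay is slow. We study this question for the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\partial_ty+\partial_xy+\partial_x^3y+y\partial_xy=0,& x\in I=(0,L),\ t>0,\\
y(0,t)=y(L,t)=0,& t\in\R_+,\\
\partial_xy(L,t)=\displaystyle\int_0^\infty\alpha(s)\,\partial_xy(0,t-s)\,ds,& t\in\R_+,\\
y(x,0)=y_0(x),\quad \partial_xy(0,-t)=y_1(t),& x\in I,\ t\in\R_+,
\end{array}\right.
\end{equation}
under the following hypothesis ${\bf(H)}$:
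\begin{itemize}
\item The length is $L=2\pi n_0$ with $n_0\in\mathbb N^*$, and $j=l=n_0$ is the only solution of $j^2+jl+l^2=3n_0^2$ in positive integers. Equivalently, $\M$ is spanned by $1-\cos x$. The first example is $L=2\pi$.
\item The kernel is
\begin{equation}\label{ker}
\alpha(s)=\theta(1+s)^{-1-\theta},\qquad 0<\theta<1/2 .
\end{equation}
\end{itemize}

\begin{remark}
(i) After rescaling, \eqref{sys} is the system of \cite{CGSV} without viscosity and with a pure memory control. The kernel \eqref{ker} is their polynomial example, except that its mass is $1$, which their smallness condition rules out.

(ii) The control has no linear effect on $1-\cos x$. Through the term $y\partial_xy$, however, the amplitude $p$ of this mode sends a signal of size $p^2$ to the boundary. A kernel of mass one recirculates this signal and builds up a wave $-z\sin x$, which in turn damps $p$. After normalization, the leading dynamics is
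\[
2p'=-zp,\qquad z(t)=z_0(1+t)^{\theta-1}+\int_0^t(1+t-s)^{\theta-1}p^2(s)\,ds .
\]
Without control, one would have $z$ proportional to $p^2$ instead.
\end{remark}

Our contribution has three parts. First, under ${\bf(H)}$, every solution with small data satisfies
\[
y(x,t)=-\mathfrak m\,t^{\theta-1}\sin x+O(1/t)\quad\hbox{in } L^2(I),
\]
with $\mathfrak m>0$ outside a Lipschitz hypersurface of initial states (Theorem \ref{main}). The exponent $1-\theta$ can be any number in $(1/2,1)$, and it improves as the kernel decays more slowly. To our knowledge, no linear feedback was known to improve on $t^{-1/2}$ at a critical length. The delicate point is that $z$ may start negative, in which case $p$ is amplified, possibly in very late bursts.

Second, we take up time-dependent kernels, which are proposed as an open direction in \cite{CGSV}. We construct one for which $\|y(\cdot,t)\|\le C/t$ uniformly for small data. This works when $\dim\M=1$, and at any critical length where every undamped mode radiates its second harmonic (Theorem \ref{timedep}). Third, we show that $1/t$ is the best uniform rate among all controls with bounded overshoot.

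Section \ref{sec2} collects notation and known facts. Section \ref{sec3} treats the linearized system and well-posedness. The asymptotic behavior of \eqref{sys} is determined in Section \ref{sec4}, and time-dependent kernels are studied in Section \ref{sec5}. Section \ref{sec6} lists what remains open.

\section{Preliminaries}\label{sec2}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(I)$, and $X_{s,t}=C([s,t];L^2(I))\cap L^2((s,t);H^1_0(I))$. Convolutions and Laplace transforms are taken on $\R_+$, and $f_\pm=\max\{\pm f,0\}$. Unless stated otherwise, $C$ and $c$ are positive constants independent of the data and of time. We always set
\[
\tau=1+t,\qquad\tau_i=1+t_i,\qquad u(t)=\partial_xy(L,t),\qquad v(t)=\partial_xy(0,t).
\]
Fix $0<\sigma<\min\{\theta,1-2\theta\}$, and let $r(t)=\tau^{\theta-1}$ and $k(t)=\tau^{-1-\sigma}$. Then
\begin{equation}\label{rk}
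r\in L^2,\quad k\in L^1,\quad r^2\le k\le r,\quad |r'|\le k,\quad k*k\le Ck,\quad r*k\le Cr .
\end{equation}
For $0\le s\le t$, the ratio $r(t-s)/r(t)$ is non-increasing in $t$, and
\begin{equation}\label{elem}
0\le r(t-s)-r(t)\le\frac s\tau\,r(t-s),\qquad 0\le\tau^\theta-(\tau-s)^\theta\le s\,r(t).
\end{equation}

Consider the linear problem
\begin{equation}\label{lin}
\partial_ty+\partial_xy+\partial_x^3y=F,\quad y(0,t)=y(L,t)=0,\quad\partial_xy(L,t)=u(t),\quad y(\cdot,0)=y_0 .
\end{equation}
We use the following results of \cite{Ro,CC}; see also \cite[Sections 1, 2 and 4]{CRX}.

(a) For $T\le2$, $y_0\in L^2(I)$, $u\in L^2(0,T)$ and $F\in L^1((0,T);L^2(I))$, problem \eqref{lin} has a unique solution, and
\begin{equation}\label{Xlin}
\|y\|_{X_{0,T}}+\|v\|_{L^2(0,T)}\le C\big(\|y_0\|+\|u\|_{L^2(0,T)}+\|F\|_{L^1((0,T);L^2(I))}\big).
\end{equation}
For every smooth $\phi$ vanishing at $0$ and $L$,
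\begin{align}
\frac d{dt}\|y\|^2&=u^2-v^2+2\langle F,y\rangle,\label{en}\\
\frac d{dt}\int_Iy\phi&=\int_Iy(\phi'+\phi''')+\phi'(L)u-\phi'(0)v+\int_IF\phi .\label{weak}
\end{align}

(b) If $F=-y\partial_xy$ and $\|y_0\|+\|u\|_{L^2(0,T)}$ is small, then
\begin{equation}\label{Xnl}
\|y\|_{X_{0,T}}\le C\big(\|y_0\|+\|u\|_{L^2(0,T)}\big).
\end{equation}

(c) For $L\in\mathcal N$, the complexification of $\M$ has an orthonormal basis $(\varphi_j)$ with
\[
i\mu_j\varphi_j+\varphi_j'+\varphi_j'''=0,\qquad\varphi_j=\varphi_j'=0\ \hbox{ at $0$ and $L$},
\]
where the $\mu_j$ are distinct real numbers forming a symmetric set. Let $\Pi$ be the orthogonal projection onto $\M^\perp$. Then $\Pi y$ solves \eqref{lin} with data $(\Pi y_0,u,\Pi F)$ and has the same trace $v$. If $u=F=0$, then $\|\Pi y(t)\|\le Ce^{-\omega t}\|\Pi y_0\|$ for some $\omega>0$.

Splitting $u$ over unit time intervals, we deduce from (a) and (c) that
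\begin{equation}\label{iss}
\|\Pi y(t)\|\le C\Big(e^{-\omega t}\|\Pi y_0\|+e^{-\omega\cdot}*\|F\|+(e^{-\omega\cdot}*u^2)^{1/2}\Big).
\end{equation}

\section{Well-posedness of the problem}\label{sec3}

In this section and the next, we assume ${\bf(H)}$. Note that $\sin x$ belongs to $\M^\perp$ and is a stationary solution of \eqref{lin} with $u=v=1$, $F=0$. The boundary condition in \eqref{sys} reads
\begin{equation}\label{loop}
u=\alpha*v+h,\qquad h(t)=\int_0^\infty\alpha(t+s)y_1(s)\,ds .
\end{equation}

\subsection{The linearized system associated to (\ref{sys})}
Let $v_\phi$ be the trace $v$ for $y_0=\phi$ and $u=F=0$. By (c), \eqref{Xlin}, and \eqref{weak} tested with $\sin x$,
\begin{equation}\label{vphi}
\|v_\phi\|_{L^2(t,t+1)}\le Ce^{-\omega t}\|\Pi\phi\|,\qquad\int_0^\infty v_\phi=\langle\phi,\sin\rangle .
\end{equation}
Let $\mathcal G$ be the map $u\mapsto v$ for $y_0=F=0$. It is causal and translation invariant. It is a contraction of $L^2(\R_+)$ by \eqref{en}, and it is bounded on $L^2(e^{\omega t}dt)$ by \eqref{Xlin} and \eqref{vphi}. Hence $\widehat{\mathcal Gu}=G\hat u$, where $G$ is holomorphic and bounded for $\Re\lambda>-\omega/2$, and $|G|\le1$ for $\Re\lambda\ge0$. Testing with $\sin x$ gives $\int v=\int u$ for compactly supported $u$, so $G(0)=1$.

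\begin{lemma}\label{res}
Let $c_\theta=\pi^{-1}\sin\pi\theta$. There is a function $\varrho$ such that $\hat\varrho=\hat\alpha/(1-\hat\alpha G)$ and $|\varrho-c_\theta r|\le Ck$.
\end{lemma}

\begin{proof}
In terms of the incomplete Gamma function, $\hat r=e^\lambda\lambda^{-\theta}\Gamma(\theta,\lambda)$ and $1-\hat\alpha=e^\lambda\lambda^\theta\Gamma(1-\theta,\lambda)$. Both extend holomorphically to the sector $|\arg\lambda|<3\pi/4$. There,
\[
\hat r=\Gamma(\theta)\lambda^{-\theta}-\theta^{-1}+O(|\lambda|^{1-\theta}),\qquad 1-\hat\alpha=\Gamma(1-\theta)\lambda^\theta+O(|\lambda|)
\]
near $0$, while $\hat r=\lambda^{-1}+O(|\lambda|^{-2})$ and $\hat\alpha=\theta\lambda^{-1}+O(|\lambda|^{-2})$ at infinity. Moreover, $|\hat\alpha|<1$ if $\Re\lambda\ge0$ and $\lambda\neq0$. Set
\[
D=\frac{\hat\alpha}{1-\hat\alpha G}-c_\theta\hat r-\frac{\theta-c_\theta}{1+\lambda}.
\]
Since $G(0)=1$ and $c_\theta\Gamma(\theta)\Gamma(1-\theta)=1$, we have $D=D(0)+O(|\lambda|^{1-2\theta})$ near $0$ in the sector. Also, $D=O(|\lambda|^{-2})$ at infinity in $\Re\lambda>-\omega/2$. By Cauchy's estimates on the imaginary axis, $D^{(j)}$ is $O(|\lambda|^{1-2\theta-j})$ near $0$ and $O(|\lambda|^{-2})$ at infinity, for $j=1,2$.

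Thus $D$ is the Laplace transform of the bounded function $d(t)=\frac1{2\pi}\int e^{i\xi t}D(i\xi)\,d\xi$. Integrate by parts once on $\R$ and once more on $|\xi|>1/t$. This gives $|d(t)|\le Ct^{2\theta-2}$ for $t\ge1$. Take $\varrho=c_\theta r+(\theta-c_\theta)e^{-t}+d$.
\end{proof}

The tail $c_\theta t^{\theta-1}$ is the one familiar from renewal theory with infinite mean \cite{Er}.

\subsection{A non-homogeneous linear system associated to (\ref{sys})}

\begin{theorem}\label{thlin}
Let $y$ solve \eqref{lin} with $F\in L^1_{\rm loc}(\R_+;L^2(I))$ and $u=\alpha*v+h$, where $|h|\le h_0k$. Define
\[
a=c_\theta\langle y_0,\sin\rangle\,r+c_\theta\,r*\big(\langle F,\sin\rangle+h\big),\qquad\mathcal E=(\|\Pi y_0\|+h_0)k+k*\|F\| .
\]
Then $|u-a|+\|\Pi y-a\sin\|\le C\mathcal E$ on $\R_+$.
\end{theorem}

\begin{proof}
We have $v=\mathcal Gu+v^0$ with $v^0(t)=v_{y_0}(t)+\int_0^tv_{F(s)}(t-s)\,ds$. The operator $\alpha*\mathcal G$ has norm less than $1$ on each $L^2(0,T)$, and $\varrho=\alpha+\alpha*\mathcal G\varrho$. Therefore
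\[
u=h+\varrho*v^0+(\mathcal G\varrho)*h .
\]
Lemma \ref{res} and \eqref{vphi} give $|\varrho*v_\phi-c_\theta\langle\phi,\sin\rangle r|\le C\|\Pi\phi\|k$. Subtracting $r(t)\sin x$ from the solution with input $r$, we find $\mathcal Gr=r-v_{\sin}-r'*v_{\sin}$. Hence $\|\mathcal G\varrho-c_\theta r\|_{L^2(t,t+1)}\le Ck(t)$, and so $|(\mathcal G\varrho)*h-c_\theta r*h|\le Ch_0k$. This proves $|u-a|\le C\mathcal E$.

The function $\Pi y-a\sin x$ solves \eqref{lin} with initial state $\Pi y_0-a(0)\sin x$, input $u-a$ and source $\Pi F-a'\sin x$. We have $|a'|\le C(\|F\|+\mathcal E)$, and $\mathcal E(s)\le(1+t-s)^2\mathcal E(t)$ for $s\le t$. So \eqref{iss} gives the other bound.
\end{proof}

\subsection{Well-posedness of the problem (\ref{sys})}
From now on, $\eps>0$ is a small number such that
\begin{equation}\label{small}
\|y_0\|+\|y_1\|_{L^1(\R_+)}+\|y_1\|_{L^2(\R_+)}\le\eps .
\end{equation}

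\begin{theorem}\label{wp}
If $\eps$ is small, \eqref{sys} has a unique global solution, with $y\in X_{0,T}$ and $v\in L^2(0,T)$ for all $T>0$. It satisfies $\|y(t)\|\le\eps$ and $|u(t)|\le C\eps$. If $\beta$ is either $k$ or $e^{-\omega\cdot}$, then
\begin{equation}\label{kato}
\beta*\|y\partial_xy\|\le C\eps^2\beta+C\beta*(\|y\|^2+u^2).
\end{equation}
\end{theorem}

\begin{proof}
We have $\|y\partial_x\tilde y\|_{L^1((0,T);L^2(I))}\le CT^{1/4}\|y\|_{X_{0,T}}\|\tilde y\|_{X_{0,T}}$ and $\|\alpha*v\|_{L^2(0,T)}\le T\|v\|_{L^2(0,T)}$. With \eqref{Xlin}, the contraction principle for the pair $(y,v)$ gives a unique local solution.

As $\int\alpha=1$, Jensen's inequality yields $u^2\le\alpha*v^2+\int_0^\infty\alpha(t+s)y_1^2(s)\,ds$. Inserting this in \eqref{en}, we obtain a history energy in the spirit of \cite{Da}:
\[
\|y(t)\|^2+\int_0^t(1+t-s)^{-\theta}v^2(s)\,ds\le\|y_0\|^2+\|y_1\|^2_{L^2}\le\eps^2 .
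\]
This bounds $y$, then $u$, and the solution is global.

For $t\ge2$, apply \eqref{Xnl} on $[s,t]$ and average over $s\in[t-2,t-1]$. This gives $\int_{t-1}^t\|\partial_xy\|^2\le C\int_{t-2}^t(\|y\|^2+u^2)$. Also $\int_0^2\|\partial_xy\|^2\le C\eps^2$. Since $\|y\partial_xy\|\le C\|\partial_xy\|^2$, summing these bounds with the weight $\beta$ gives \eqref{kato}.
\end{proof}

\section{Asymptotic behavior of the solutions}\label{sec4}

\begin{theorem}\label{main}
Assume ${\bf(H)}$. There is $\eps>0$ with the following properties.
\begin{itemize}
\item[(i)] For all data satisfying \eqref{small}, there is $\mathfrak m\in\R$ such that the solution of \eqref{sys} obeys
\[
\big\|y(\cdot,t)+\mathfrak m\,t^{\theta-1}\sin\big\|=O(1/t)\qquad\hbox{as }t\to\infty .
\]
\item[(ii)] If $(y_0,y_1)$ and $(\tilde y_0,y_1)$ satisfy \eqref{small} and both give $\mathfrak m\le0$, then
\[
\|(1-\Pi)(y_0-\tilde y_0)\|\le\|\Pi(y_0-\tilde y_0)\| .
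\]
Thus, for each history, $\mathfrak m>0$ outside a Lipschitz graph of codimension one.
\end{itemize}
\end{theorem}

\begin{remark}
Take $y_1=0$ and $\tilde y_0=0$ in (ii). Then $\mathfrak m>0$ for every small nonzero multiple of $1-\cos x$. These data are stationary for the linearized system, and they decay exactly like $t^{\theta-1}$ for the nonlinear one. The constant in $O(1/t)$ depends on the solution, and (i) is not a uniform estimate.
\end{remark}

The proof occupies the rest of this section. Except in Subsection \ref{case1}, $o(1)$ denotes a quantity that tends to $0$ with $\eps$, uniformly in the data and in time.

\subsection{Reduction to a scalar system}
Apply Theorem \ref{thlin} with $F=-y\partial_xy$, noting that $|h|\le\eps\tau^{-1-\theta}$. Write
\[
y=P(1-\cos x)+a\sin x+w,\qquad w\in\M^\perp,\qquad\|w\|+|u-a|\le C\mathcal E .
\]
Define
\[
p=\sqrt{c_\theta L/3}\;P,\quad z=-\tfrac23a,\quad\eta=\eps k+k*(p^2+z^2),\quad n=|p|+|z|+\eta .
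\]
Theorem \ref{wp} gives $\mathcal E\le C\eps$, and hence $n\le C\eps$. By \eqref{kato}, $\mathcal E\le C\eta+C\eps\,k*\mathcal E$. Since $k*\mathcal E\le C\mathcal E$, we get
\begin{equation}\label{w}
\|w\|+|u-a|\le C\eta .
\end{equation}
By \eqref{weak}, $3LP'=\int_Iy^2\sin x$. Also $\langle F,\sin\rangle=\frac12\int_Iy^2\cos x$. For $Y=y-w$, direct computation gives $\int_IY^2\sin x=LPa$ and $\int_IY^2\cos x=-LP^2$. Consequently,
\begin{equation}\label{pexact}
2p'+zp=c\int_I(2Y+w)\,w\sin x\,dx,\qquad|2p'+zp|\le Cn\eta,
\end{equation}
and, with $|z_0|\le C\eps$ and $f$ continuous,
\begin{equation}\label{z}
z=z_0r+r*f,\qquad f=p^2+g,\qquad|g|\le C\eps\tau^{-1-\theta}+Cn\eta .
\end{equation}

\subsection{Square integrability}
Let $\mu=\eps\delta_0+p^2dt$ and $\zeta=r*\mu=\eps r+r*p^2$.

\begin{lemma}\label{L2}
For small $\eps$, we have $\int_0^\infty(p^2+\eta)\le C\eps^\theta$ and
\begin{equation}\label{dom}
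\eta\le Ck*\mu,\qquad|z|+\eta\le C\zeta,\qquad z\ge\tfrac12\zeta-C\eps r .
\end{equation}
\end{lemma}

\begin{proof}
Let $T$ be such that $S:=\int_0^Tp^2\le\delta$, where $\delta\le1$ is a small constant. On $[0,T]$, Cauchy-Schwarz gives $\zeta^2\le2k*\mu$. With $N(t)=\max_{[0,t]}|z|/\zeta$, we get $\eta\le C(1+N^2)k*\mu$. Then \eqref{z} yields
\[
|z-\zeta|\le C\eps r+C\eps(1+N^2)\zeta .
\]
So $N\le C+C\eps N^2$, and $N\le C$ by continuity. This proves \eqref{dom} on $[0,T]$, together with $\int_0^T\eta\le C(\eps+S)$.

By \eqref{pexact}, \eqref{dom} and Young's inequality,
\[
(p^2)'\le-\tfrac14\zeta p^2+C(\eps r+\eta)p^2+C\zeta^3 .
\]
Multiply by $r^{-1}\exp(-C\int_0^t\eta)$, where the exponential lies in $[\frac12,1]$, and integrate. For $\mathcal I=\int_{[0,T]}(\zeta/r)\,d\mu$, we find
\[
\mathcal I\le C\eps^2+C\eps S+C\int_0^T\tau^{-\theta}p^2+C\int_0^T\frac{\zeta^3}r .
\]
Expand $\zeta^3$ as a triple integral and order the variables as $s_1\le s_2\le s_3\le t$. We have $r(t-s_1)/r(t)\le r(s_3-s_1)/r(s_3)$ and $\int r(t-s_2)r(t-s_3)\,dt\le\|r\|_{L^2}^2$. Therefore $\int_0^T\zeta^3/r\le6\|r\|_{L^2}^2(\eps+\delta)\mathcal I$, and this term can be absorbed.

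Since $\zeta(t)/r(t)\ge\int_0^tp^2$, we have $\mathcal I\ge S^2/2$. Splitting at $t=1/\eps$ gives $\int_0^T\tau^{-\theta}p^2\le C\eps+\eps^\theta S$. Hence $S^2\le C\eps+C\eps^\theta S$, so $S\le C\eps^\theta<\delta$. By continuity, this holds for every $T$.
\end{proof}

In particular, $f\in L^1$ and $p(t)\to0$. We set
\begin{gather*}
M(t)=z_0+\int_0^tf,\qquad m=M(\infty),\qquad\mathfrak m=\tfrac32m,\\
Z(t)=z_0\tau^\theta+\int_0^t(\tau-s)^\theta f(s)\,ds,\qquad H(t)=\int_0^tr(t-s)\,sf(s)\,ds,
\end{gather*}
and define $H_-$ like $H$, with $f_-$ in place of $f$. From \eqref{z} and \eqref{elem},
\begin{equation}\label{id}
\tau z=Z+H,\qquad Z'=\theta z+f,\qquad Z\le\tau^\theta M+r(t)\int_0^tsf_-\,ds\le\tau^\theta M+H_- .
\end{equation}

\subsection{Case 1: $m>0$}\label{case1}
Here the constants may depend on the solution. We show that
\begin{equation}\label{pk}
|p|+\eta\le Ck .
\end{equation}
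Splitting the convolution at $t/2$ gives
\begin{equation}\label{zeta}
\zeta(t)\le Cr(t)+C\max_{[t/2,t]}|p| ,
\end{equation}
so $n(t)\to0$. For $T>0$, let $\zeta_T=r*(p^2{\bf1}_{(T,\infty)})$. For $t\ge2T$, \eqref{z} and \eqref{dom} give
\[
|r*(g{\bf1}_{(T,\infty)})|\le\delta_T\zeta\le\delta_T(Cr+\zeta_T),\qquad\delta_T=C\Big(T^{\sigma-\theta}+\sup_{[T,\infty)}n\Big).
\]
Once $\delta_T\le1$, this implies $\liminf_{t\to\infty}z/r\ge M(T)-C\delta_T$. Letting $T\to\infty$, we obtain $z\ge mr/2$ for large $t$.

Let $\Psi=|p|\,r^{-1}\exp(-C_1\int_0^t\eta)$. If $\Psi$ is unbounded, there are arbitrarily large $t$ with $\Psi(t)=\max_{[0,t]}\Psi\ge1$, and hence $\Psi'(t)\ge0$. At such times, $r(t)\le|p(t)|$ and $\max_{[t/2,t]}|p|\le2|p(t)|$. By \eqref{zeta}, $n(t)\le C|p(t)|$ with $C$ independent of $C_1$. Then
\[
\Psi'/\Psi\le-\tfrac14mr+\tau^{-1}+(C-C_1)\eta<0
\]
for $C_1$ and $t$ large, a contradiction.

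So $|p|\le Cr$, which gives $n\le Cr$ and $\eta\le Ck$. For large $t$, we now have $|p|'\le-\frac14mr|p|+Crk$. Since $k'/(rk)\to0$, a large multiple of $k$ is a supersolution, and \eqref{pk} follows.

\subsection{Case 2: $m\le0$}
We must exclude an infinite sequence of bursts of $p$. The next lemma shows that a single one forces $m>0$.

\begin{lemma}\label{burst}
If $\eps$ is small and $m\le0$, then $p^2\le C\tau^{-1-\theta}$ on $\R_+$.
\end{lemma}

\begin{proof}
Let $\ell=|p|^{-2/(1+\theta)}\in(0,\infty]$, so that $1/\ell=o(1)$. We fix constants depending only on $\theta$. Put $\kappa=1/200$ and
\[
\psi(x)=\int_0^x\frac{(x-s)^{\theta-1}}{(1+\kappa s)^{1+\theta}}\,ds=\frac{x^\theta}{\theta(1+\kappa x)} .
\]
Choose $D\ge30$ with $\psi(D)\le\kappa$, and let
\[
A=1+2\sup\psi,\qquad B=2Ae^{AD},\qquad\lambda=\min\{\kappa/2,1/(2D)\}.
\]
We claim that $\ell>\lambda\tau$ for all $t$. If not, let $t_0$ be the first time at which $\ell=\lambda\tau$. Then $1/\tau_0=o(1)$ and $\ell'(t_0)\le\lambda$. Let $t_2\in(t_0,\infty]$ be the supremum of the times $t$ such that
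\[
\ell\le2\lambda\tau\quad\hbox{and}\quad\ell'\le B\quad\hbox{on }[t_0,t].
\]

{\bf Step 1: control of the errors.} On $[0,t_0]$, we have $p^2\le C\tau^{-1-\theta}$. By \eqref{dom}, $\eta\le Ck$ and $n\le C\min\{\eps,\tau^{-1/2}\}$ there. Hence $|g|\le o(1)\tau^{-1-\theta}$ on $[0,t_0]$.

For $t\in[t_0,t_2]$ and any $s\in[0,t]$, we have $\ell(s)\ge\ell(t)-B(t-s)$. So $p^2(s)\le4p^2(t)$ when $t-s\le\ell(t)/(2B)$. Splitting $k*\mu$ at that point gives
\[
\eta\le C\big(k(t)+\ell^{-1-\theta}+k(\ell/2B)\big)\le C\ell^{-1-\sigma}.
\]
Thus, at every $t\le t_2$ where $\ell\le\tau$, we have $\eta\ell=o(1)$ and $\eta/|p|=o(1)$. At these times, \eqref{pexact} becomes
\begin{equation}\label{ell}
(1+\theta)\ell'=(1+o(1))\,\ell z+o(1).
\end{equation}
On $[t_0,t_2]$, it follows that $-C\eps r\le z\le2B/\ell$. Since $r\le\ell^{-\theta}$ there, we get $n\eta=o(1)p^2$. Altogether,
\begin{equation}\label{f}
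|f-p^2|\le o(1)(p^2+\tau^{-1-\theta})\quad\hbox{and}\quad H_-=o(1)\quad\hbox{on }[0,t_2].
\end{equation}
Finally, compare \eqref{z} at two times $s\le t\le t_2$. The bracket below is nonnegative, and it is at most $\xi r(s-\xi)/(1+s)$ by \eqref{elem}. Therefore
\begin{equation}\label{two}
\begin{split}
z(t)\le{}&\frac{r(t)}{r(s)}z(s)+\int_s^tr(t-\xi)f_+(\xi)\,d\xi\\
&-\int_0^s\Big[\frac{r(t)}{r(s)}r(s-\xi)-r(t-\xi)\Big]f_+(\xi)\,d\xi+\frac{o(1)}{1+s}.
\end{split}
\end{equation}

{\bf Step 2: $\ell'\le B/2$ on $[t_0,t_2]$.} Suppose that $\ell'(t_*)>\kappa$. Let $t_1$ be the last time before $t_*$ at which $\ell'=\kappa$, and let $\ell_1=\ell(t_1)$. By \eqref{ell}, $z>0$ on $[t_1,t_*]$ and $\ell_1z(t_1)\le2\kappa$. We first show that
\begin{equation}\label{past}
\int_{t_1-\ell_1}^{t_1}r(t_1-\xi)f_+(\xi)\,d\xi\ge\frac1{12\ell_1}.
\end{equation}
Note that $2\ell_1\le1+\xi$ on this interval. If $\ell\le2\ell_1$ throughout the interval, then $f\ge\frac12p^2\ge\frac16\ell_1^{-1-\theta}$ by \eqref{f}. Since $\int_0^{\ell_1}r\ge\frac12\ell_1^\theta$, \eqref{past} follows. Otherwise, the mean value theorem gives $s$ in the interval with $\ell(s)\le2\ell_1$ and $\ell'(s)\le-1$. Then $z(s)\le-1/(2\ell_1)$ by \eqref{ell}. Now \eqref{two} between $s$ and $t_1$, with $z(t_1)>0$, gives \eqref{past}.

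On $[t_1,t_*]$, we have $\ell\ge\ell_1+\kappa(t-t_1)$ and $f\le2p^2$. So \eqref{two} with $s=t_1$ yields
\[
\ell_1z(t)\le2\kappa+2\psi\big((t-t_1)/\ell_1\big)+o(1)\le A .
\]
Suppose that $t=t_1+D\ell_1\le t_*$. Then $r(t)/r(t_1)\ge\frac12$, and $r(t-\xi)\le\frac14r(t_1-\xi)$ for $\xi\in[t_1-\ell_1,t_1]$. Keeping the negative term in \eqref{two} and using \eqref{past}, we get
\[
\ell_1z(t)\le4\kappa-\tfrac1{48}+o(1)<0,
\]
which is impossible. Hence $t_*-t_1<D\ell_1$. By \eqref{ell}, $\ell'/\ell\le A/\ell_1$ on $[t_1,t_*]$, and so $\ell'(t_*)\le Ae^{AD}=B/2$.

{\bf Step 3: $t_2$ is finite.} Otherwise $f\ge0$ after $t_0$, so $M\le m\le0$ there. By \eqref{id} and \eqref{f}, the function $U=1-Z$ satisfies $U\ge\frac12$ and $\tau z\ge-U$ for $t\ge t_0$. Since $1/\tau$, $\eta$ and $z_+$ are at most $|p|$, we have $n\le CU|p|$. Thus
\[
(U-\theta\log p^2)'\le Cn\eta/|p|\le C\eta U .
\]
As $\log p^2\le0$ and $\eta\in L^1$, Gronwall's lemma bounds $U-\theta\log p^2$ from above. Then $|p|$ is bounded from below, which contradicts $p\in L^2$.

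{\bf Step 4: little mass remains after $t_2$.} By Steps 2 and 3, $\ell(t_2)=2\lambda\tau_2$ and $\ell'(t_2)\ge2\lambda$. Hence $z(t_2)\ge0$. Now let $t_1=t_2-\lambda\tau_2/B$. The bound $\ell'\le B$ gives $t_1\ge t_0$ and $\ell\ge\lambda\tau_2$ on $[t_1,t_2]$. On that interval, therefore, $0\le f\le2p^2\le C\tau_2^{-1-\theta}$ and $z\le C/\tau_2$. In particular, $Z(t_2)\le Z(t_1)+C$.

For $s\le t_1$, we have $r(t_2-s)\le(1-\lambda/B)^{1-\theta}r(t_1-s)$. Together with \eqref{id}, this gives
\[
H(t_2)\le(1-\lambda/B)^{1-\theta}H(t_1)+C,\qquad H(t_1)\le C-Z(t_1)\le C-Z(t_2)\le C+H(t_2).
\]
It follows that
\begin{equation}\label{t2}
H(t_2)\le C,\qquad Z(t_2)\ge-C,\qquad M(t_2)\ge-C\tau_2^{-\theta}.
\end{equation}

Let $q=p^2{\bf1}_{(t_2,\infty)}$ and $Q=\int q$. Using $\int_0^{t_1}p^2\le1$ and $p^2\le Ck$ on $[t_1,t_2]$, we obtain for $t\ge t_2$
\begin{equation}\label{fut}
\eta\le Ck+Ck*q,\qquad\zeta\le Cr+r*q .
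\end{equation}
Thus $\|n\|_{L^2(t_2,\infty)}\le C(\tau_2^{\theta-1/2}+Q^{1/2})$, and
\[
\int_{t_2}^\infty|g|\le C\eps\tau_2^{-\theta}+C\tau_2^{-1/2}\big(\tau_2^{\theta-1/2}+Q^{1/2}\big)+C\eps Q=o(1)(\tau_2^{-\theta}+Q).
\]
Since $M(t_2)+Q+\int_{t_2}^\infty g=m\le0$, we conclude that
\begin{equation}\label{Q}
Q\le C\tau_2^{-\theta},\qquad M(t)\le\int_{t_2}^\infty|g|=o(1)\tau_2^{-\theta}\quad\hbox{for }t\ge t_2 .
\end{equation}

{\bf Step 5: contradiction.} Fix a large $K$ and let $J=[t_2,t_2+K\tau_2]$. In this step $\eps$ is small in terms of $K$, while $C$ and $c$ do not depend on $K$. By \eqref{id} and \eqref{Q}, $Z\le o(1)$ on $J$. With \eqref{t2}, this gives
\begin{equation}\label{intz}
\int_{t_2}^tz\le C\qquad\hbox{for }t\in J .
\end{equation}
Write
\[
z(t)=r(t)M(t_2)+\int_0^{t_2}\big(r(t-s)-r(t)\big)f(s)\,ds+\int_{t_2}^tr(t-s)f(s)\,ds .
\]
By \eqref{elem}, \eqref{f}, \eqref{t2} and \eqref{Q}, the first two terms are at most $C/\tau_2$ in absolute value. The third has norm at most $C_K$ in $L^1(J)$, so $\int_J|z|\le C_K$.

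Let $n_*=\max_Jn$. The third term is also bounded by
\[
\big(\|r\|_{L^2}\|p\|_{L^2}+C\|\eta\|_{L^1}\big)n_*+C_K/\tau_2 ,
\]
and $\eta\le C/\tau_2+Cn_*^2$ by \eqref{fut}. Since $1/\tau_2=o(1)|p(t_2)|$, we get $n_*\le2\max_J|p|$. Duhamel's formula for \eqref{pexact} now gives
\[
p(t)=p(t_2)\exp\Big(-\frac12\int_{t_2}^tz\Big)+o(1)\max_J|p|\qquad\hbox{on }J .
\]
Hence $\max_J|p|\le C_K|p(t_2)|$, and then $|p|\ge c|p(t_2)|$ on $J$ by \eqref{intz}. So $Q\ge cK\tau_2^{-\theta}$, which contradicts \eqref{Q} for large $K$.
\end{proof}

\subsection{End of the proof of Theorem \ref{main}}
(i) In both cases $p^2\le C\tau^{-1-\theta}$, with a uniform constant in Case 2. By \eqref{dom} and \eqref{z}, we obtain $\eta\le Ck$, $|z|\le Cr$ and $|f|\le C\tau^{-1-\theta}$. Hence $H$ is bounded, $Z=m\tau^\theta+O(1)$, and
\begin{equation}\label{zas}
z=mr+O(1/\tau),\qquad\int_t^sz\le\frac m\theta\big((1+s)^\theta-\tau^\theta\big)+C\quad\hbox{for }s\ge t .
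\end{equation}
In Case 2, write \eqref{pexact} as $2p'=-(z+O(\eta))p+O\big((|m|r+1/\tau)k\big)$. Integrating backward from infinity, where $p$ vanishes, we find
\[
|p(t)|\le C\int_t^\infty e^{\frac m{2\theta}((1+s)^\theta-\tau^\theta)}\Big(|m|r(s)+\frac1{1+s}\Big)k(s)\,ds\le Ck(t).
\]
So \eqref{pk} holds in both cases. Together with \eqref{w} and \eqref{zas}, it proves (i).

(ii) Both solutions are in Case 2, so they satisfy $|p|+\eta\le C\min\{\eps,k\}$ and $n\le C\min\{\eps,r\}$. Thus $\|p\|_{L^1}$, $\|\eta\|_{L^1}$ and $\|n\|_{L^2}$ are $o(1)$. By \eqref{Xnl}, the norms of the two solutions in $X_{j,j+1}$ are at most $b_j=C\min\{\eps,r(j)\}$, and $\sum b_j^2=o(1)$.

Denote differences by $\Delta$, and let $d=\|\Pi\Delta y_0\|$ and $N=\sup_j\|\Delta y\|_{X_{j,j+1}}$. Then $\Delta y$ solves the problem of Theorem \ref{thlin} with $h=0$ and $\|F\|_{L^1((j,j+1);L^2(I))}\le Cb_jN$. That theorem and Cauchy-Schwarz give
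\[
\|\Delta z\|_{L^\infty}+\|\Delta u\|_{L^\infty}+\|\Delta w\|_{(L^2\cap L^\infty)(\R_+;L^2(I))}\le Cd+o(1)N .
\]
From the identity in \eqref{pexact},
\[
|2\Delta p'+z\Delta p|\le|\tilde p||\Delta z|+C(\eta+\tilde\eta)(|\Delta p|+|\Delta z|)+C(n+\tilde n)\|\Delta w\| .
\]
The right side has integral $o(1)(d+N)$. Since $\Delta p\to0$, backward integration with \eqref{zas} yields $\|\Delta p\|_{L^\infty}\le o(1)(d+N)$. Finally, \eqref{Xlin} gives
\[
N\le C\sup_t(\|\Delta y\|+|\Delta u|)+C\eps N\le Cd+o(1)N .
\]
Hence $N\le Cd$ and $|\Delta p(0)|\le o(1)d$, which proves (ii). \qed

\section{Application to time-dependent kernels}\label{sec5}

Let now $L\in\mathcal N$ be arbitrary. We replace the control in \eqref{sys} by
\begin{equation}\label{td}
\partial_xy(L,t)=\int_0^t\Big(1-\frac s{1+t}\Big)^\gamma\alpha(s)\,\partial_xy(0,t-s)\,ds .
\end{equation}
For $\nu\in\R$, let $\Phi_\nu$ be the solution orthogonal to $\M$ of
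\[
i\nu\Phi+\Phi'+\Phi'''=0,\qquad\Phi(0)=\Phi(L)=0,\qquad\Phi'(L)=1 .
\]
It exists and is unique because the free flow is exponentially stable on $\M^\perp$. Put $G_\nu=\Phi_\nu'(0)$. Then $G_{-\nu}=\overline{G_\nu}$, and multiplication by $\overline{\Phi_\nu}$ gives $|G_\nu|=1$. Our hypothesis ${\bf(\tilde H)}$ is
\[
\int_I\varphi_j^2\;\overline{\Phi_{2\mu_j}'}\,dx\neq0\qquad\hbox{for every }j .
\]
A nonvanishing condition of this type also underlies the $t^{-1/2}$ results of \cite{TCSC,Ng}.

\begin{theorem}\label{timedep}
Let $L\in\mathcal N$.
\begin{itemize}
\item[(i)] Assume ${\bf(\tilde H)}$. There are a real, exponentially decaying kernel $\alpha$ and $\gamma_0>0$ with the following property. For each $\gamma\ge\gamma_0$, there are $\eps,C>0$ such that, if $\|y_0\|\le\eps$, the solution with the control \eqref{td} is global and
\[
\|y(t)\|\le\min\Big\{\|y_0\|,\frac C{1+t}\Big\},\qquad t\in\R_+ .
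\]
If $\dim\M=1$, then ${\bf(\tilde H)}$ holds and one can take $\alpha(s)=e^{-s}$.
\item[(ii)] There is $c>0$ with the following property. Let $K\ge1$, $T>0$, and let $y_0\in\M$ satisfy $\|y_0\|=c/(K^2T)$. If any control $u\in L^2(0,T)$ keeps $\|y\|\le K\|y_0\|$ on $[0,T]$, then $\|y(T)\|\ge c/(2K^2T)$.
\end{itemize}
\end{theorem}

\begin{remark}
Hypothesis ${\bf(\tilde H)}$ is a finite computation. Let us check it for $L=2\pi\sqrt{7/3}$, the smallest length with $\dim\M=2$. By conjugation, it suffices to treat $\mu=-20/21^{3/2}$, for which $\varphi(x+L)=e^{2\pi i/3}\varphi(x)$. The function $W=(\varphi''+\varphi)^2$ satisfies $2i\mu W+W'+W'''=-6\mu^2\varphi\varphi'$, and $W'$ vanishes at $0$ and $L$. Testing with $\Phi=\Phi_{2\mu}$ shows that ${\bf(\tilde H)}$ fails only if $\Phi''(L)=e^{4\pi i/3}\Phi''(0)$. Expanding $\Phi$ in exponentials, this forces
\[
\sum_{X^3-21X+40=0}\frac X{X^2-7}\cot\frac{\pi(X-2)}3=0 .
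\]
The roots are approximately $-5.338$ and $2.669\pm0.608\,i$, and the sum is approximately $-1.38$.
\end{remark}

\begin{proof}
Let $A_j=\int_Iy\overline{\varphi_j}$ and $|A|^2=\sum|A_j|^2$. For any control, \eqref{weak} gives
\begin{equation}\label{A}
A_j'=i\mu_jA_j+O(\|y\|^2).
\end{equation}
In the setting of (ii), this yields $\|y(T)\|\ge|A(T)|\ge\|y_0\|-CK^2\|y_0\|^2T$. So (ii) holds with $c=1/(2C)$. Compare the lower bound for the free equation in \cite{Ng}. We prove (i) in three steps.

{\bf Step 1: the kernel.} We use a boundary Pick matrix, as in Nevanlinna-Pick interpolation \cite{BGR}. Let $\Omega=\{2\mu_j\}$. For distinct $\nu,\nu'\in\Omega$, put
\[
\Lambda_{\nu\nu'}=\frac{1-\overline{G_\nu}G_{\nu'}}{i(\nu-\nu')} .
\]
Take a constant diagonal so large that the Hermitian matrix $\Lambda$ is positive definite. Define
\begin{equation}\label{xi}
\xi_\nu'=\Big(i\nu-\frac\gamma\tau\Big)\xi_\nu+\overline{G_\nu}\,v-u,\qquad\xi(0)=0,\qquad u=\sum_\nu\chi_\nu,\qquad\chi=\Lambda^{-1}\xi .
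\end{equation}
By symmetry, $u$ and $b=\sum G_\nu\chi_\nu$ are real. The quantity $V=\xi^*\Lambda^{-1}\xi$ satisfies
\[
V'=(u^2-b^2)+2vb-2u^2-\frac{2\gamma}\tau V=v^2-u^2-(v-b)^2-\frac{2\gamma}\tau V .
\]
Solving \eqref{xi} gives \eqref{td}, where $\alpha$ is the output $u$ for $\gamma=0$, $v=0$ and $\xi_\nu(0)=\overline{G_\nu}$. This is an exponential polynomial. It lies in $L^2$ by the last identity, so it decays exponentially. If $\dim\M=1$, then $\Phi_0=\sin x$ and $\int_I(1-\cos x)^2\cos x=-L$, so ${\bf(\tilde H)}$ holds. In that case $\Lambda=1$ gives $\alpha=e^{-s}$.

By \eqref{en}, the energy $E=\|y\|^2+V$ satisfies
\begin{equation}\label{E}
E'\le-\frac{2\gamma}\tau V,\qquad E(0)=\|y_0\|^2 .
\end{equation}
Since $u^2\le CV$, global existence and \eqref{kato} follow as in Theorem \ref{wp}. In Step 2, the constants do not depend on $\gamma$.

{\bf Step 2: a corrector.} We combine a quadratic expansion, as in \cite{CC,Ng}, with a cross term of the kind used in hypocoercivity \cite{Vi}. Let
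\[
c^\nu_{jl}=\frac12\int_I\varphi_j\varphi_l\overline{\Phi_\nu'},\qquad q_\nu=\sum_{\mu_j+\mu_l=\nu}c^\nu_{jl}A_jA_l .
\]
If $A\ne0$, choose the largest $\mu_j$ with $A_j\neq0$. Then $q_{2\mu_j}=c_{jj}^{2\mu_j}A_j^2\ne0$ by ${\bf(\tilde H)}$. By homogeneity, $\sum_{\nu\in\Omega}|q_\nu|^2\ge c|A|^4$. Set $R=\|\Pi y\|+\sqrt V+E$ and
\[
m_\nu=\int_Iy\overline{\Phi_\nu}+\xi_\nu-\sum_{\mu_j+\mu_l\neq\nu}\frac{c^\nu_{jl}A_jA_l}{i(\mu_j+\mu_l-\nu)} .
\]
Then $|m_\nu|\le CR\le C\sqrt E$. The boundary terms of \eqref{weak} cancel with those of \eqref{xi}. So, by \eqref{A},
\[
m_\nu'=i\nu m_\nu+q_\nu+O\big(\sqrt E\,(R+\gamma/\tau)\big),\qquad q_\nu'=i\nu q_\nu+O(E^{3/2}).
\]
Let $\mathcal H=\Re\sum\overline{q_\nu}m_\nu$, so that $|\mathcal H|\le CE^{3/2}$. Since $|A|^2\ge E-R^2$, we get
\[
cE^2\le\mathcal H'+CER^2+C\gamma E^{3/2}/\tau .
\]
Fix $T$ with $E(T)>0$. As $E'\le0$, for a large $C_0$ the function $\mathcal K=\mathcal H/E-C_0\sqrt E$ satisfies $-C\sqrt E\le\mathcal K\le0$ and $\mathcal H'/E\le\mathcal K'$ on $[0,T]$. Divide the last inequality by $E$, multiply by $\tau^2$ and integrate. For $\mathcal A=\int_0^T\tau^2E$, we obtain
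\[
\mathcal A\le C+C(1+\gamma)\sqrt{T\mathcal A}+C\int_0^T\tau^2R^2 .
\]
By \eqref{iss} and \eqref{kato}, the last integral is at most $C+C\int_0^T\tau^2V+C\eps^2\mathcal A$. Hence
\begin{equation}\label{obs}
\mathcal A\le C_1\int_0^T\tau^2V+C(1+\gamma)^2(1+T).
\end{equation}

{\bf Step 3: decay.} We weight the energy by a power of time, as is usual for a damping $\gamma/t$ \cite{SBC}. Multiplying \eqref{E} by $\tau^3$ gives
\[
(1+T)^3E(T)+2\gamma\int_0^T\tau^2V\le E(0)+3\mathcal A .
\]
For $\gamma\ge\gamma_0=3C_1/2$, \eqref{obs} yields $E(T)\le C(1+\gamma)^2(1+T)^{-2}$.
\end{proof}

\section{Concluding discussion}\label{sec6}

At the length $2\pi$, a linear memory does more than preserve stability. It improves the decay of small solutions from $t^{-1/2}$ to $t^{\theta-1}$, and to the optimal uniform rate $1/t$ if it may depend on time. The exponential rate in \cite{CRX} is consistent with Theorem \ref{timedep}(ii), since the control used there has size $\|y_0\|^{1/2}$ for $y_0\in\M$.

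Several questions remain. We have not proved ${\bf(\tilde H)}$ for all critical lengths. Theorem \ref{main} does not cover $\theta\ge1/2$ or $\dim\M>1$. We also do not know whether a time-independent kernel can improve on $t^{-1/2}$ uniformly in the data.

\end{document}
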